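# A Sharp Step Length Threshold for the Newton Version of the Support Reduction Algorithm in a Class of Circular Mixture Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Maximum likelihood estimates in mixture models are often computed by a Newton scheme that combines support reduction for the quadratic subproblems with a line search over $(0,c]$. Groeneboom, Jongbloed and Wellner take $c=0.9$. We determine which values of $c$ are safe for mixtures on the circle whose smooth components each have a single non-degenerate zero, located at the parameter. The sampling density is assumed smooth and positive, and subproblems and line searches are solved exactly. There is an explicit threshold $c^*\ge 2/3$. For $c\le c^*$, convergence from every non-degenerate start is geometric, with one rate for all large sample sizes $N$. For $c>c^*$, there is a fixed open set of starts from which an i.i.d. sample requires a number of iterations of exact order $N$ to reach a fixed accuracy, and from which the population iteration converges to a non-optimal point. Every model in the class contains sampling distributions with $c^*=2/3$.

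*Key words:* iteration complexity, line search, mixture model, Newton method, support reduction

## 1. Introduction

The non-parametric maximum likelihood (ML) estimator of a mixing distribution solves a convex problem, but it has to be computed iteratively. The EM algorithm has cheap iterations and may need very many. Newton-type methods solve a constrained quadratic problem in each iteration, and are attractive because a few dozen iterations are expected to suffice, however large the sample is.

Groeneboom *et al.* (2008) describe such a method in their treatment of the Aspect problem, and present it as the usual way of applying their support reduction algorithm. That algorithm minimizes a quadratic approximation of the criterion, after which a line search over $(0,0.9]$ gives the next iterate. Their convergence theorem covers the quadratic subproblems but does not address the outer iterations. Closely related methods are due to Wang (2007) and Kim *et al.* (2020).

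General bounds on the number of outer iterations come from self-concordance; see Tran-Dinh *et al.* (2015) and Liu *et al.* (2020). They are proportional to the initial deficit in log likelihood, and hence to the sample size $N$. Bounds free of $N$ are available when the Hessian varies by bounded factors (Karimireddy *et al.*, 2018), a condition that fails if fitted densities can approach zero. One might expect the factor $N$ to be an artefact of the analysis, or at least to require contrived data.

We show that this factor is attained by i.i.d. samples from a fixed, correctly specified model, even one with two free parameters. For a class of mixtures on the circle with smooth positive sampling densities, we also find exactly when it occurs. Above an explicit bound on the step length, an open set of starts leads to order $N$ iterations. At or below that bound, every non-degenerate start gives a geometric rate that is uniform in large $N$. In each model of the class, the largest bound that is always safe is $2/3$.

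The closest earlier work concerns interior point methods. Powell (1993) used constraints placed around a circle to show that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints. Muramatsu (1998) showed that affine scaling can converge to a non-optimal point of a semidefinite program. Our iterates also creep along a curved boundary, but the constraints are random observations, and the slow progress has to survive the gaps and clusters of the sample. Mascarenhas (2008) and Jarre & Toint (2016) construct special functions on which Newton's method with line search fails. The constant $2/3$ is also known from affine scaling for linear programming (Hall & Vanderbei, 1993; Tsuchiya & Muramatsu, 1995). None of these results is used below. We know of no earlier lower bound of order $N$ for the Newton scheme under i.i.d. sampling.

Section 2 describes the scheme and states the main results. Section 3 treats correctly specified models and finite grids, and section 4 discusses limitations. All proofs are in the Appendix.

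## 2. Description of the Newton scheme and convergence

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities on $\mathbb T$ are taken with respect to $dx/2\pi$. Let $\mathcal M_+$ be the cone of finite positive measures on $\mathbb T$, and write $|\mu|$ for the mass of $\mu$. A probability measure is *non-degenerate* if it is not a Dirac measure. Given densities $k_\theta$, $\theta\in\mathbb T$, put $f_\mu=\int k_\theta\,d\mu(\theta)$.

**Assumption A1**

The densities have the form $k_\theta(x)=\{1-\cos(x-\theta)\}\,\omega(x,\theta)$, where $\omega$ is strictly positive and infinitely differentiable on $\mathbb T^2$.

**Assumption A2**

The observations are i.i.d. with law $P$, which has a strictly positive, twice continuously differentiable density $g$.

Up to a rotation, A1 covers every circular deconvolution model whose error density is smooth and has exactly one zero, with positive second derivative there. The density $g$ need not belong to the model.

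Let $Q$ denote either the empirical measure $P_N$ of $N$ observations or $P$ itself, and write $Qf=\int f\,dQ$. The ML problem is to minimize
$$\psi_Q(\mu)=-Q\log f_\mu+|\mu|\quad\text{over }\mathcal M_+ .$$
Call $\mu$ *admissible* if $0<|\mu|\le1$ and $f_\mu>0$ on the support of $Q$. Up to a constant, the quadratic approximation of $\psi_Q$ at such a $\mu$ is
$$q_\mu(\nu)=\tfrac12Q(f_\nu/f_\mu-2)^2+|\nu| .$$
Both functions have minimizers, by weak compactness. A minimizer $\hat\mu$ of $\psi_Q$ has mass one, as is seen by rescaling it. Fix $c\in(0,1]$.

**The Newton scheme**

*Step 1:* choose an admissible probability measure $\mu_0$ and set $t=0$.

*Step 2:* compute a minimizer $\nu_t$ of $q_{\mu_t}$ over $\mathcal M_+$.

*Step 3:* let $\alpha_t$ be the largest minimizer of $\psi_Q(\mu_t+\alpha(\nu_t-\mu_t))$ over $\alpha\in(0,c]$.

*Step 4:* put $\mu_{t+1}=\mu_t+\alpha_t(\nu_t-\mu_t)$, increase $t$ by one and go to Step 2.

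For $c=0.9$, this is the scheme given by displays (8) and (11) of Groeneboom *et al.* (2008), written for a general kernel. Our results hold for every choice of minimizer in Step 2. We write
$$\Delta_t=\psi_Q(\mu_t)-\psi_Q(\hat\mu),\qquad u_t=f_{\nu_t}/f_{\mu_t}-1,\qquad \delta_t=1-|\mu_t|,\qquad c_0=\min(c,\tfrac12).$$

The first lemma collects general facts. Parts (c) and (d) are versions of the stable Hessian and self-concordance bounds mentioned in section 1.

**Lemma 1**

*Under A1 and A2, all iterates are admissible, and the following hold.*

(a) $\alpha_t\ge c_0$ *and* $\Delta_t-\Delta_{t+1}\ge \tfrac12c_0Qu_t^2$.

(b) $\delta_{t+1}=(1-\alpha_t)\delta_t+\alpha_tQu_t^2$ *and* $Q(f_{\mu_t}/f_{\mu_{t+1}})\le2$.

(c) *If $f_{\hat\mu}\le Lf_{\mu_t}$ with $L\ge1$, then* $\Delta_{t+1}\le(1-c_0/L)\Delta_t$.

(d) *If $Q=P_N$, then* $\Delta_t-\Delta_{t+1}\ge\frac12c_0\min\{\Delta_t,1/(4N)\}$.

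By (c), slow convergence requires $f_{\mu_t}$ to be nearly zero somewhere. Under A1 this happens only near a Dirac measure. The behaviour there is governed by
$$\kappa(\theta)=\frac{\Lambda'(\theta)}{g(\theta)},\qquad\text{where }\Lambda(\theta)=P\log k_\theta .$$
The function $\kappa$ is continuous (see the proof of lemma 5), and it has a zero because $\Lambda$ is periodic.

For a real number $\kappa$, define $z$ and $d$ by
$$\begin{cases}z=\kappa,\quad d=2,&\text{if }\kappa^2\le3,\\ z^3-z=2\kappa,\quad d=z^2-1,&\text{if }\kappa^2>3.\end{cases}\tag{1}$$
In the second case the real root $z$ is unique, and $3<z^2<\kappa^2$. Put $\bar\alpha(\kappa)=d/z^2$, with $\bar\alpha(0)=\infty$. As $\kappa^2$ grows, $\bar\alpha$ decreases to $2/3$ at $\kappa^2=3$ and then increases towards one. Hence
$$c^*:=\min_\theta\bar\alpha(\kappa(\theta))=\frac{2}{\min\{3,\ \max_\theta\kappa(\theta)^2\}} .\tag{2}$$
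The open set
$$\mathcal T_c=\{\theta:\bar\alpha(\kappa(\theta))<c\}$$
is non-empty precisely when $c>c^*$.

**Theorem 1**

*Assume A1, A2 and $c\le c^*$, and let $\mu_0$ be non-degenerate. There are $C<\infty$ and $\rho<1$, depending only on $k$, $g$, $c$ and $\mu_0$, such that*
$$\Delta_t\le C\rho^t\quad\text{for all }t .$$
*This holds for $Q=P$ and, almost surely, for $Q=P_N$ with all sufficiently large $N$.*

**Theorem 2**

*Assume A1, A2 and $c>c^*$, and let $\theta_0\in\mathcal T_c$. There are a weak neighbourhood $U_0$ of the Dirac measure at $\theta_0$ in the set of probability measures, and constants $\Delta_*>0$ and $C<\infty$, none depending on $N$, with the following properties.*

(a) *For $Q=P$ and every non-degenerate $\mu_0\in U_0$, the iterates converge weakly to a Dirac measure, and $\Delta_t\ge\Delta_*$ for all $t$.*

(b) *Let $Q=P_N$ and $t\ge1$. With probability at least $1-Ct/N$, we have $\Delta_t\ge\Delta_*$ simultaneously for all admissible $\mu_0\in U_0$.*

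(c) *For $Q=P_N$ and fixed $\mu_0\in U_0$, let $T_N=\min\{t:\Delta_t<\Delta_*\}$. Then $T_N/N$ and $N/T_N$ are both bounded in probability as $N\to\infty$.*

*Remark 1.* The mechanism is as follows. Near a Dirac measure, the fitted density has a narrow dip, proportional to $y^2+1$ in a rescaled coordinate $y$. Step 2 proposes to replace this by approximately $y^2-2zy+1+d$. After a step of length $\alpha$, the minimum of the dip has been multiplied by approximately
$$H(\alpha)=1+\alpha d-\alpha^2z^2 .\tag{3}$$
This factor is below one exactly when $\alpha>\bar\alpha(\kappa)$. The dip then narrows geometrically, and each step moves it only by a multiple of its width. For $Q=P$ the total displacement is small. For $Q=P_N$ the narrowing continues until the width is comparable to the spacing of the observations, and it resumes whenever the dip becomes much wider than that.

## 3. Examples

*Correctly specified models*

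Theorem 2 applies in every model satisfying A1, without misspecification.

**Corollary 1**

*Assume A1 and fix $\theta^*\in\mathbb T$. If $g=f_{\mu^*}$ for a non-degenerate probability measure $\mu^*$ that is weakly close enough to the Dirac measure at $\theta^*$, then $c^*=2/3$. Consequently, the conclusion of theorem 1 holds for all non-degenerate true mixing distributions and all non-degenerate starts if and only if $c\le2/3$.*

*Photon polarization*

Take $\omega=1$, so that the mixture densities form a two-parameter family. By Malus's law, this is the model for linearly polarized photons measured with a uniformly oriented analyser, with all angles doubled. Let $g(x)=1+b\cos x$, where $b\in(0,1)$ is the degree of polarization. Then
$$\kappa(\theta)=\frac{b\sin\theta}{1+b\cos\theta},\qquad c^*=\max\Big\{\frac23,\ \frac{2(1-b^2)}{b^2}\Big\}.$$
So $c=0.9$ is unsafe exactly when $b^2>20/29$.

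For $b=c=0.9$ we have $\mathcal T_c=\{\kappa^2>20/9\}$. This set consists of two arcs, covering a fraction
$$\frac2\pi\arccos\frac{\sqrt{20/29}}{0.9}\approx0.25$$
of the circle. About a quarter of all starts with a single support point therefore lead to order $N$ iterations.

*Finite grids and the EM algorithm*

In practice the support is usually restricted to a grid, which makes Step 2 a finite non-negative least squares problem.

**Corollary 2**

*In the setting of theorem 2, restrict all measures, including $\mu_0$ and $\hat\mu$, to an equispaced grid of $M$ points. Then part* (b) *holds with $Ct/N$ replaced by $Ct(1/N+1/M)$.*

Take $M=N$. Let $\mu_0$ put mass $1-a$ at a grid point nearest to $\theta_0$ and spread mass $a$ uniformly over the grid, where $a>0$ is small and fixed. By corollary 2 and lemma 1(d), the Newton scheme needs order $N$ iterations to reach accuracy $\Delta_*$.

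The EM iterates, on the other hand, decrease $\Delta_t$ and satisfy $\Delta_t\le \mathrm{KL}(\hat\mu,\mu_t)-\mathrm{KL}(\hat\mu,\mu_{t+1})$, where KL is the Kullback–Leibler divergence (Csiszár & Tusnády, 1984). Summing gives $\Delta_t\le t^{-1}\log(N/a)$. From the same start, EM thus reaches accuracy $\Delta_*$ in $O(\log N)$ iterations.

## 4. Discussion

Under A1 and A2, the bound on the step length decides whether a fixed accuracy costs a bounded number of Newton iterations or can cost order $N$. Improving the inner solver does not help, since the subproblems were solved exactly. Allowing full steps does not help either, since theorem 2 includes $c=1$. Replacing $0.9$ by $2/3$ removes the problem for every non-degenerate start.

The slow starts that we exhibit are close to Dirac measures, and we do not know whether the uniform start can be slow in these models. The constant $2/3$ is derived from the quadratic zero in A1. We make no claim that it is safe for other kernels, such as the incidence matrices of Bell experiments.

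## References

Csiszár, I. & Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1**, 205–237.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (2008). The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.* **35**, 385–399.

Hall, L. A. & Vanderbei, R. J. (1993). Two-thirds is sharp for affine scaling. *Oper. Res. Lett.* **13**, 197–201.

Jarre, F. & Toint, Ph. L. (2016). Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.* **158**, 23–34.

Karimireddy, S. P., Stich, S. U. & Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Kim, Y., Carbonetto, P., Stephens, M. & Anitescu, M. (2020). A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming. *J. Comput. Graph. Statist.* **29**, 261–273.

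Liu, D., Cevher, V. & Tran-Dinh, Q. (2020). A Newton Frank–Wolfe method for constrained self-concordant minimization. arXiv:2002.07003.

Mascarenhas, W. F. (2008). Newton's iterates can converge to non-stationary points. *Math. Program.* **112**, 327–334.

Muramatsu, M. (1998). Affine scaling algorithm fails for semidefinite programming. *Math. Program.* **83**, 393–406.

Powell, M. J. D. (1993). On the number of iterations of Karmarkar's algorithm for linear programming. *Math. Program.* **62**, 153–197.

Tran-Dinh, Q., Kyrillidis, A. & Cevher, V. (2015). Composite self-concordant minimization. *J. Mach. Learn. Res.* **16**, 371–416.

Tsuchiya, T. & Muramatsu, M. (1995). Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.* **5**, 525–551.

Wang, Y. (2007). On fast computation of the non-parametric maximum likelihood estimate of a mixing distribution. *J. Roy. Statist. Soc. Ser. B* **69**, 185–198.

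## Appendix

When a single step is considered, we drop the index $t$ and write $m=|\mu|=1-\delta$ and $\mu_\alpha=\mu+\alpha(\nu-\mu)$. Constants $C$, and those implied by $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $k$, $g$ and $c$.

### Proof of lemma 1

Let $\mu$ be admissible. The optimality conditions for $\nu$ are
$$Q\{(1-u)f_{\nu'}/f_\mu\}\le|\nu'|\quad\text{for all }\nu'\in\mathcal M_+,\quad\text{with equality for }\nu'=\nu .\tag{4}$$
Taking $\nu'=\nu$ and $\nu'=\mu$ gives
$$|\nu|=1-Qu^2,\qquad \sigma:=m-Q(1-u)\ge0 .\tag{5}$$
This proves the recursion in (b), and shows that
$$\gamma:=q_\mu(\mu)-q_\mu(\nu)=\sigma+\tfrac12Qu^2 .$$
Since $u\ge-1$, for $\alpha\le1/2$ we have
$$-\frac{d}{d\alpha}\psi_Q(\mu_\alpha)=\sigma+Q\Big\{u^2\Big(1-\frac{\alpha}{1+\alpha u}\Big)\Big\}\ge\sigma+(1-2\alpha)Qu^2 .$$
So $\alpha_t\ge c_0$, and integration up to $c_0$ gives $\Delta_t-\Delta_{t+1}\ge c_0\gamma$. This proves (a).

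The same derivative satisfies
$$-\alpha\frac{d}{d\alpha}\psi_Q(\mu_\alpha)=1-Q(f_\mu/f_{\mu_\alpha})+m-|\mu_\alpha| .\tag{6}$$
The left side is non-negative for $\alpha<\alpha_t$, so Fatou's lemma gives the inequality in (b). That inequality and (5) show that the next iterate is admissible. For $Q=P$ this uses $P(1/k_\theta)=\infty$ for every $\theta$.

For (c), put $w=f_{\hat\mu}/f_\mu-1\le L-1$. Then $\log(1+w)\le w-w^2/(2L)$, so
$$\gamma\ge q_\mu(\mu)-q_\mu\big(\mu+(\hat\mu-\mu)/L\big)=L^{-1}\{Qw-Qw^2/(2L)+m-1\}\ge\Delta_t/L .$$

For (d), if $u>1/2$ at some observation, then $\gamma\ge1/(8N)$. Otherwise, (4) with $\nu'=\hat\mu$ and Jensen's inequality give
$$Q\log(f_{\hat\mu}/f_\mu)\le-Q\log(1-u)\le Qu+Qu^2 ,$$
so that $\Delta_t\le\sigma+Qu^2\le2\gamma$. ∎

### Local coordinates

The *location* $s$ of $\mu$ is the argument of $\int e^{i\theta}d\mu(\theta)$, chosen arbitrarily if this integral vanishes. The *width* $h\ge0$ is defined by
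$$h^2=\frac{f_\mu(s)}{2m\,\omega(s,s)} .$$
The point $s$ minimizes $x\mapsto\int\{1-\cos(x-\theta)\}d\mu(\theta)$. Hence $\min f_\mu\ge mh^2/C$.

Define functions of $x$ and of $\theta$ by
$$\tau=\tau_s(x)=\tan\frac{x-s}2,\qquad j=j_s(x)=\partial_\theta\log\omega(x,\theta)\big|_{\theta=s},$$
$$p(\theta)=\tfrac12\sin(\theta-s),\qquad v(\theta)=\frac{k_\theta(s)}{2\omega(s,s)} .$$
Bounded expressions in $\tau$ are extended to $x=s+\pi$ by continuity. We have $\mu p=0$ and $\mu v=mh^2$. Moreover, $v$ is within constant factors of $v_0=\sin^2\{(\theta-s)/2\}$, and
$$p^2\le Cv,\qquad v=p^2+O(v^{3/2}).\tag{7}$$

Put $F_\nu=(1+\tau^2)f_\nu/\{2\omega(x,s)\}$. We have the identity
$$\tfrac12(1+\tau^2)\{1-\cos(x-\theta)\}=\tau^2(1-v_0)-2\tau p+v_0 .$$
Multiply it by $\omega(x,\theta)/\omega(x,s)$. For the first two terms on the right, write this ratio as $1+2jp+O(v)$. For the last, write it as $\omega(s,\theta)/\omega(s,s)+O(|\tau|)$. Integration gives, for every $\nu\in\mathcal M_+$,
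$$F_\nu=|\nu|\tau^2+2(\nu p)(j\tau^2-\tau)+(\nu v)\{1+O(|\tau|+\tau^2)\}.\tag{8}$$
In particular, $F_\mu=m(\tau^2+h^2)\{1+O(h)\}$.

Take a small scale $\ell>0$ with $\ell\ge h$, and put
$$y=\tau/\ell,\qquad\beta=h/\ell,\qquad e_0=\frac1{1+y^2},\qquad e_1=\frac y{1+y^2}.$$
Assign to any $\nu\in\mathcal M_+$ coordinates $A$ and $\xi=(B,D)$ by
$$|\nu|=mA,\qquad \nu p=-\tfrac12mB\ell,\qquad \nu v=m(Ah^2+D\ell^2).$$
Write $f_\nu/f_\mu=A+\varphi$ and $Z=1+|\xi|$. If $A\le2$, then (8) gives
$$F_\nu-AF_\mu=m\ell^2\big\{By+D-B\ell jy^2+O\big(Z(\ell|y|+\ell^2y^2)\big)\big\},$$
and therefore
$$\tilde\varphi:=\frac{y^2+\beta^2}{y^2+1}\,\varphi=B(e_1-\ell j)+De_0+O\big(Z\ell(\sqrt{e_0}+\ell)\big).\tag{9}$$

Let $K$ be the rectangle of complex $w$ with $|\operatorname{Re}w|\le1+\max|\kappa|$ and $1/2\le\operatorname{Im}w\le2$. We measure the irregularity of $Q$ at location $s$ and scale $\ell$ by
$$R_Q(s,\ell)=\ell+Q\sqrt{e_0}+\sup_{w\in K}\Big|\frac1\ell Q\frac1{y-w}-Qj-g(s)\{i-\kappa(s)\}\Big| .\tag{10}$$
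Put $\varepsilon=\delta+R_Q(s,\ell)$. In lemmas 2–4 and their proofs, $g$ and $\kappa$ stand for $g(s)$ and $\kappa(s)$.

Since $1/(y-i)=e_1+ie_0$, taking $w=i$ gives
$$Q(e_1-\ell j)=\ell\{-g\kappa+O(\varepsilon)\},\qquad Qe_0=\ell\{g+O(\varepsilon)\}.$$
Cauchy's estimate at $w=i$ gives $Q(e_1+ie_0)^2=O(\ell\varepsilon)$. Together with $e_0^2+e_1^2=e_0$, this shows that $Qe_0^2$ and $Qe_1^2$ both equal $\ell\{g/2+O(\varepsilon)\}$, and that $Qe_0e_1=O(\ell\varepsilon)$. Let $\xi_\kappa=(-2\kappa,2)$. For two measures $\nu,\nu'$ with $A,A'\le2$, we obtain from (9)
$$Q\tilde\varphi=\tfrac12g\ell\{\langle\xi_\kappa,\xi\rangle+O(Z\varepsilon)\},\qquad Q\tilde\varphi\tilde\varphi'=\tfrac12g\ell\{\langle\xi,\xi'\rangle+O(ZZ'\varepsilon)\}.\tag{11}$$

From now on, $\mu$ is admissible and $\nu$ minimizes $q_\mu$. The location and width of $\mu_\alpha$ are denoted by $s_\alpha$ and $h_\alpha$. The next lemma allows $h$ to be much smaller than $\ell$, or zero. It will control the steps at which the dip is too narrow for the sample to resemble $P$.

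**Lemma 2**

*There is $\varepsilon_0>0$ such that, if $\ell\ge h$ and $\varepsilon\le\varepsilon_0$, then*
$$|\xi|\le C,\qquad -C\ell\le A-1\le2\delta,\qquad Qu^2\le C(\delta^2+\ell).$$
*Moreover, for all $\alpha\in[0,1]$,*
$$|s_\alpha-s|\le C\ell,\qquad h_\alpha^2=h^2+\ell^2\{\alpha D-\alpha^2B^2/4+O(\varepsilon)\}.\tag{12}$$

*Proof.* By (5), $A\le1/m\le1+2\delta\le2$. The inequality $q_\mu(\nu)\le q_\mu(A\mu)$ reads $Q\varphi^2\le2(2-A)Q\varphi$. Since $\varphi=\tilde\varphi+(1-\beta^2)e_0\varphi$, (11) and the Cauchy–Schwarz inequality give
$$|Q\varphi|\le C\ell Z+C(\ell\,Q\varphi^2)^{1/2}.$$
Hence $Q\varphi^2\le C\ell Z$. On the other hand,
$$Q\varphi^2\ge Q\tilde\varphi^2\ge\tfrac12g\ell(|\xi|^2-CZ^2\varepsilon).$$
For small $\varepsilon_0$ these bounds force $Z\le C$. So $Q\varphi^2$ and $Q\varphi$ are $O(\ell)$. Now $\sigma\ge0$ gives $A\ge2-m-Q\varphi\ge1-C\ell$. The bound on $Qu^2$ follows from $u=A-1+\varphi$.

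The coordinates of $\mu_\alpha$ are $A_\alpha=1+\alpha(A-1)$ and $\alpha\xi$. Therefore
$$\int e^{i(\theta-s)}d\mu_\alpha(\theta)=mA_\alpha-im\alpha B\ell-2\mu_\alpha v_0 ,$$
where $\mu_\alpha v_0=O(\ell^2)$. So $s_\alpha-s=O(\ell)$, and at $x=s_\alpha$ we have $y=-\alpha B/(2A_\alpha)+O(\ell^2)$. At this point, (8) gives
$$F_{\mu_\alpha}=m\ell^2\{A_\alpha(y^2+\beta^2)+\alpha(By+D)+O(\ell)\}.$$
Since $h_\alpha^2=\{1+O(\ell)\}F_{\mu_\alpha}(s_\alpha)/(mA_\alpha)$ and $A_\alpha=1+O(\varepsilon)$, we obtain (12). ∎

**Lemma 3**

*Let $\ell=h>0$ and $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small enough, and let $z,d$ be given by* (1).

(a) *We have $\xi=(-2z,d)+O(\sqrt\varepsilon)$ and $Qu^2\ge h/C$.*

(b) *If $c\le c^*$, then $h_\alpha^2\ge(1-C\varepsilon)h^2$ for $0\le\alpha\le c$.*

*Proof.* Now $\tilde\varphi=\varphi$. Consider the closed convex set
$$\Gamma=\{(B,D):B^2/4\le1+D\}=\{(-2y_0,\ y_0^2+y_1^2-1):y_0,y_1\in\mathbb R\}.$$
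We first show that $\xi$ is close to $\Gamma$. For all real $a$,
$$v\ge2ap-a^2-C|a|^3 .$$
This follows from the first part of (7) when $\sqrt v$ exceeds a large multiple of $|a|$, and from the second part otherwise. Integrate with respect to $\nu/|\nu|$, taking $a=\nu p/|\nu|=O(h)$. The result is
$$B^2/4\le1+D+C\varepsilon ,\tag{13}$$
so $\bar\xi=\xi+(0,C\varepsilon)$ belongs to $\Gamma$.

Conversely, let $\xi'=(-2y_0,y_0^2+y_1^2-1)$ range over a fixed bounded part of $\Gamma$. Let $\nu'$ put mass $|\nu|/2$ at each of the points near $s$ where $p=h(y_0\pm y_1)$. By (7), its coordinates are $A$ and $\xi'+O(\varepsilon)$. As $|\nu'|=|\nu|$, (4) gives $Q\{(2-A-\varphi)(\varphi'-\varphi)\}\le0$. By (11), this implies
$$\langle\xi_\kappa-\xi,\ \xi'-\xi\rangle\le C\varepsilon .\tag{14}$$

The Euclidean projection of $\xi_\kappa$ on $\Gamma$ is $\xi^*=(-2z,d)$. Indeed, $\xi_\kappa\in\Gamma$ if $\kappa^2\le3$. Otherwise one minimizes $4(z-\kappa)^2+(z^2-3)^2$, which leads to $z^3-z=2\kappa$. Adding $\langle\xi_\kappa-\xi^*,\bar\xi-\xi^*\rangle\le0$ to (14) with $\xi'=\xi^*$ gives $|\xi-\xi^*|^2\le C\varepsilon$. Since $d\ge2$, (11) then yields $Qu^2\ge Q\varphi^2-(Q\varphi)^2\ge h/C$. This proves (a).

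For (b) it suffices, by (12), to show that $cB^2/4\le D+C\varepsilon$. There are two cases.

If $\max\kappa^2\ge3$, then $c\le2/3$. Taking $\xi'=\bar\xi+(0,1)$ in (14) gives $D\ge2-C\varepsilon$. So (13) gives $B^2/4\le3D/2+C\varepsilon$.

If $\max\kappa^2<3$, then $\Gamma$ contains a disc around $\xi_\kappa$ whose radius does not depend on $s$. Maximizing the left side of (14) over this disc gives $\xi=\xi_\kappa+O(\varepsilon)$. The claim follows because $c\kappa^2\le2$ by (2). ∎

The next lemma shows that the line search does not prevent the dip from narrowing.

**Lemma 4**

*Let $\theta_0\in\mathcal T_c$. There are $\eta>0$ and $\rho<1$, not depending on $Q$, such that the next iterate has width at most $\rho h$ whenever $h>0$ and each of $|s-\theta_0|$, $\delta$ and $R_Q(s,h)$ is at most $\eta$.*

*Proof.* Take $\ell=h$. We first evaluate (6). Put $\varphi_0=Be_1+De_0$, and suppose that the polynomial $A_\alpha(y^2+1)+\alpha(By+D)$ has a root $w=w_1+iw_2$ in $K$. Then $w_1=-\alpha B/(2A_\alpha)$, and
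$$V:=A_\alpha+\alpha\varphi_0=A_\alpha\frac{|y-w|^2}{y^2+1}$$
is bounded away from zero. We have $V^{-2}=1+O(\varepsilon+\sqrt{e_0})$, and (9) gives $\varphi-\varphi_0=-Bhj+O(h\sqrt{e_0}+h^2)$. Expanding $1/\{V+\alpha(\varphi-\varphi_0)\}$, we get
$$Q(f_\mu/f_{\mu_\alpha})=Q(1/V)+\alpha Bh\,Qj+O(h\varepsilon).$$
Furthermore,
$$\frac{A_\alpha}V=1+2w_1\operatorname{Re}\frac1{y-w}+\frac{w_1^2+1-w_2^2}{w_2}\operatorname{Im}\frac1{y-w}.$$
Integrate this using (10). The terms containing $Qj$ cancel up to $O(h\varepsilon)$, and (6) becomes
$$-\alpha\frac d{d\alpha}\psi_Q(\mu_\alpha)=\frac{(A_\alpha-1)(1-mA_\alpha)}{A_\alpha}+gh\{\Xi(w,\kappa)+O(\varepsilon)\},\tag{15}$$
where
$$\Xi(w,\kappa)=2\kappa w_1-\frac{w_1^2+1-w_2^2}{w_2} .$$
The first term on the right of (15) is at least $-Ch\varepsilon$, because $A_\alpha-1\ge-Ch$ and $0\le1-mA_\alpha\le C\varepsilon$.

Now let $z,d,\bar\alpha$ and $H$ correspond to $\kappa_0=\kappa(\theta_0)$, and put $w(\alpha)=\alpha z+i\sqrt{H(\alpha)}$. Since $\bar\alpha<c\le1$, the point $w(\bar\alpha)=\bar\alpha z+i$ is interior to $K$. Also,
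$$\Xi(w(\bar\alpha),\kappa_0)=\bar\alpha(2\kappa_0z-d)>0 .$$
Indeed, $\bar\alpha<1$ implies $\kappa_0^2>2$, and $2\kappa_0z-d$ equals $2\kappa_0^2-2$ or $(z^2-1)^2$ in the two cases of (1).

Fix $\alpha'\in(\bar\alpha,c)$ so close to $\bar\alpha$ that $w(\alpha')$ is interior to $K$ and $\Xi(w(\alpha'),\kappa_0)>0$. By lemmas 2 and 3(a), the root $w$ for $\alpha=\alpha'$ tends to $w(\alpha')$ as $\eta\to0$, uniformly under our hypotheses. So (15) is positive at $\alpha'$ for small $\eta$, and convexity gives $\alpha_t\ge\alpha'$. The function $H$ in (3) decreases on $[\bar\alpha,1]$. By (12), the squared width is therefore multiplied by at most $H(\alpha')+o(1)$ as $\eta\to0$, and $H(\alpha')<1$. ∎

**Lemma 5**

*There is $\ell_0\in(0,1/e)$ such that the following hold.*

(a) *For $Q=P$ and $\ell\le\ell_0$, the supremum in* (10) *is $O(\ell)$, and $R_P(s,\ell)\le C\ell\log(1/\ell)$, uniformly in $s$.*

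(b) *For $r\le\ell_0$ and an arc $I$ of length $2\pi r$, let*
$$X(I)=\sup\Big\{\Big|(P_N-P)\frac1{\tau_s-\ell w}\Big|:s\in I,\ r/2\le\ell\le r,\ w\in K\Big\}.$$
*Then $\mathbb EX(I)^2\le C/(Nr)$. Also, $\mathbb E\sup_s|(P_N-P)j_s|^2\le C/N$.*

*Proof.* The function $G_Q(\chi)=Q\{(e^{ix}+\chi)/(e^{ix}-\chi)\}$ is analytic for $|\chi|<1$. For small $\zeta$ in the upper half plane, direct calculation gives
$$Q\frac1{\tau_s-\zeta}=\frac{iG_Q(\chi)-\zeta}{1+\zeta^2},\qquad \chi=e^{is}\frac{1+i\zeta}{1-i\zeta}.\tag{16}$$

Write $g(x)=1+\sum_{n\ge1}(a_n\cos nx+b_n\sin nx)$. By A2, $\sum n(|a_n|+|b_n|)<\infty$. So $G_P(\chi)=1+\sum(a_n-ib_n)\chi^n$ is Lipschitz on the closed disc. Its value at $e^{is}$ is $g(s)+i\tilde g(s)$, where $\tilde g(s)=\sum(a_n\sin ns-b_n\cos ns)$. The expansion $\log(1-\cos x)=-\log2-2\sum n^{-1}\cos nx$ shows that
$$\Lambda'(s)=\tilde g(s)+Pj_s ,$$
which is continuous. Now (16) with $\zeta=\ell w$ gives the first claim in (a). The second follows from $P\sqrt{e_0}=\ell P(\tau^2+\ell^2)^{-1/2}\le C\ell\log(1/\ell)$.

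For (b), note that
$$\mathbb E|G_{P_N}(\chi)-G_P(\chi)|^2\le\frac4NP|e^{ix}-\chi|^{-2}\le\frac{4\max g}{N(1-|\chi|^2)}.$$
The points $\chi$ occurring in $X(I)$ form a set of diameter $O(r)$, at distance at least $r/C$ from the unit circle. Apply the mean value inequality for $|G_{P_N}-G_P|^2$ on discs of radius $r/(2C)$ around these points. The union of the discs has area $O(r^2)$, and taking expectations gives the bound for $X(I)$. The last claim follows from $\sup Y^2\le C\int(Y^2+Y'^2)$, applied to $Y(s)=(P_N-P)j_s$. ∎

### Proof of theorem 1

Here constants may also depend on $\mu_0$. Since $f_{\mu_0}$ is bounded away from zero, $\psi_Q(\mu_0)$ and $\Delta_0$ are bounded uniformly in $Q$. From $\psi_Q(\mu_t)\ge-\log(|\mu_t|\max k)$ we get $|\mu_t|\ge1/C$. Lemma 1(a) and (b) give
$$\sum_t(Qu_t^2+\delta_t)\le C .\tag{17}$$
By lemma 1(c), it suffices to bound the widths $h_t$ of the iterates away from zero.

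Let $h_*>0$ be a small number, chosen below, and let $C_1$ exceed the constant in lemma 5(a). Assume that
$$R_Q(s,\ell)\le C_1\ell\log(1/\ell)\quad\text{for all }s\text{ and all }\ell\in[h_*,\ell_0].\tag{18}$$
This holds for $P$. The functions in (10) form a compact family of continuous functions when $\ell\in[h_*,\ell_0]$. So, by the uniform law of large numbers, (18) also holds almost surely for $P_N$ with $N$ large. No constant below depends on $h_*$.

Fix a small $\eta\le\ell_0$, so that lemmas 2 and 3 apply when $\delta_t\le\eta$ and $h_*\le h_t\le\eta$. Put
$$L_t=-\log\min\{\eta,\max(h_t,h_*)\}\ge1 .$$
We give two bounds on the growth of $L_t$ at steps with $h_t>h_*$.

First, let $\ell=\max(h_{t+1},h_*)$, and suppose $\ell\le\eta$. With $\tau$ centred at the location of $\mu_{t+1}$, (8) gives $f_{\mu_{t+1}}\le C(\tau^2+\ell^2)$. By (18), $Qe_0\ge\ell/C$. Together with lemma 1(b), this gives
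$$\frac1{C\ell}\le Q\frac1{f_{\mu_{t+1}}}\le\frac2{\min f_{\mu_t}}\le\frac C{h_t^2}.$$
Hence
$$L_{t+1}\le CL_t ,\tag{19}$$
which is also true if $\ell>\eta$.

Second, suppose that $h_t\le\eta$ and $\delta_t\le\eta$. Lemma 3(b) and (18) give $L_{t+1}\le L_t+C(\delta_t+h_tL_t)$. By lemma 3(a),
$$L_{t+1}\le L_t\{1+C(\delta_t+Qu_t^2)\}.\tag{20}$$

Consider any time up to and including the first at which the width is at most $h_*$. Go back to the last time at which the width exceeded $\eta$, or to time zero if there is none. At that time $L_t\le C$. By (17), at most $1+C/\eta$ of the subsequent steps require (19), and the product of the factors in (20) is bounded. Thus $L_t\le\bar L$, with $\bar L$ independent of $h_*$. Choosing $h_*<\min(h_0,\eta,e^{-\bar L})$ shows that the width never reaches $h_*$. ∎

### Proof of theorem 2

Here constants may also depend on $\theta_0$. Write $s_t$ and $h_t$ for the location and width of $\mu_t$. Take $\eta$ as in lemma 4, small enough for the requirements below, and then take $r_0\le\min(\eta,\ell_0)$ to be a sufficiently small power of $1/2$. Define
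$$U=\{\mu:\ |s-\theta_0|\le\eta,\ 0\le\delta\le\eta,\ h\le r_0\}.$$
Let $U_0$ consist of the probability measures with $|s-\theta_0|\le\eta_1$ and $h\le\eta_1$, where $\eta_1$ is chosen last and is much smaller than $r_0$. This is a weak neighbourhood of the Dirac measure at $\theta_0$.

We require $2\eta\le\varepsilon_0$ and $C(\eta^2+r_0)\le\eta$, with $C$ from lemma 2. By lemma 1(b), the bound $\delta\le\eta$ is then preserved at every step to which lemma 2 applies with $\ell\le r_0$.

*Measures in $U$ are far from optimal.* The value of $\psi_P$ at the Dirac measure at $\theta_0$ is $1-\Lambda(\theta_0)<\infty$. Its derivative towards the uniform distribution is $-\infty$, because $P(1/k_{\theta_0})=\infty$. So there is a non-degenerate probability measure $\mu^\circ$ with
$$4\Delta_*:=1-\Lambda(\theta_0)-\psi_P(\mu^\circ)>0 .$$
On $U$ we have $\int|\theta-s|\,d\mu(\theta)\le Ch$, and hence $f_\mu\le k_{\theta_0}+C\eta$. Therefore
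$$\psi_Q(\mu)-\psi_Q(\mu^\circ)\ge Q\log\frac{f_{\mu^\circ}}{k_{\theta_0}+C\eta}-\eta\quad\text{for all }\mu\in U .\tag{21}$$
For $Q=P$ and small $\eta$, the right side is at least $3\Delta_*$. For $Q=P_N$, it is at least $2\Delta_*$ with probability at least $1-C/N$, by Chebyshev's inequality.

*Proof of* (a). By lemma 5(a), $R_P(s,\ell)\le\eta$ for $\ell\le r_0$. While the iterates are in $U$, lemmas 2 and 4 give $h_{t+1}\le\rho h_t$ and $|s_{t+1}-s_t|\le Ch_t$. For small $\eta_1$, induction shows that they stay in $U$, that $h_t\to0$ and that $s_t$ converges. By (17), $\delta_t\to0$. Together with (21), this proves (a).

*Proof of* (b). Let $\lambda$ be the power of $1/2$ in $(\eta_1/(2t),\eta_1/t]$. For each power $r$ of $1/2$ in $[\lambda,r_0]$, partition $\mathbb T$ into $1/r$ arcs of equal length, said to have *size* $r$. Call an arc $I$ *defective* if $X(I)>\eta/8$, and let $W$ be the sum of the sizes of all defective arcs. By lemma 5(b),
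$$\mathbb EW\le\sum_r\frac C{Nr}\le\frac C{N\lambda}\le\frac{Ct}N .$$
So, with probability at least $1-Ct/N$, we have
$$W\le\eta_1,\qquad \sup_s|(P_N-P)j_s|\le\eta/8,$$
and the right side of (21) is at least $2\Delta_*$. This event does not involve $\mu_0$. It remains to show that $\mu_0,\dots,\mu_t\in U$ on this event.

No arc of size $r_0$ is defective, since $\eta_1<r_0$. Let $\ell(s)$ be the smallest size $r\ge\lambda$ such that no arc of size at least $r$ containing $s$ is defective. Either $\ell(s)=\lambda$, or $s$ lies in a defective arc of size $\ell(s)/2$. In particular, $\ell(s)\le2\eta_1$.

For $\ell(s)\le\ell\le r_0$, lemma 5(a) shows that the supremum in (10) is at most $C\ell+\eta/4$. This in turn gives $P_N\sqrt{e_0}\le(P_Ne_0)^{1/2}\le C\sqrt\ell$. As $r_0$ is small,
$$R_{P_N}(s,\ell)\le\eta/2\quad\text{for }\ell(s)\le\ell\le r_0 .\tag{22}$$

Suppose that $\mu_0,\dots,\mu_n\in U$ with $n<t$. Call step $a\le n$ *regular* if $h_a\ge\ell(s_a)$. For a regular step, lemmas 2 and 4 with $\ell=h_a$ give
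$$h_{a+1}\le\rho h_a,\qquad|s_{a+1}-s_a|\le Ch_a .$$
For an irregular step, lemma 2 with $\ell=\ell(s_a)$ gives
$$h_{a+1}+|s_{a+1}-s_a|\le C\ell(s_a).$$
It follows that $h_{n+1}\le C\eta_1\le r_0$ and $\delta_{n+1}\le\eta$.

To bound the displacement, join consecutive locations by shortest arcs, and split the steps into blocks, starting a new block at each irregular step. The regular steps before the first irregular one travel a distance at most $Ch_0$. A block starting with the irregular step $a$ travels at most $C\ell(s_a)$, by summing a geometric series.

Blocks with $\ell(s_a)=\lambda$ thus cover a total length of at most $Ct\lambda$. Every other block starting with an irregular step stays within a fixed dilation of a defective arc. The union of these dilations has length at most $CW$, however often they are visited. The path is connected, so
$$|s_{n+1}-s_0|\le C(h_0+t\lambda+W)\le C\eta_1 .$$
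For small $\eta_1$ this gives $\mu_{n+1}\in U$, completing the induction.

*Proof of* (c). A fixed $\mu_0$ is almost surely admissible. By (b) and the monotonicity of $\Delta_t$, we have $\Pr(T_N\le t)\le Ct/N$. By lemma 1(d), $T_N\le1+8N\Delta_0/c_0$ for large $N$. Finally, $\Delta_0$ is bounded in probability, because $\log f_{\mu_0}$ is $P$-integrable and $k$ is bounded. ∎

### Proof of corollary 1

For non-degenerate $\mu^*$, the density $f_{\mu^*}$ satisfies A2. Suppose that non-degenerate $\mu_n^*$ converge weakly to the Dirac measure at $\theta^*$, while the corresponding functions satisfy $\max\kappa_n^2<3$. Then
$$|\Lambda_n(\theta^*)-\Lambda_n(\theta)|\le\sqrt3\,\Big|\int_{\theta^*}^\theta f_{\mu_n^*}(x)\,dx\Big| .$$
Since $f_{\mu_n^*}\to k_{\theta^*}$ uniformly, we obtain $\mathrm{KL}(k_{\theta^*},k_\theta)\le C|\theta-\theta^*|^3$. But $\partial_\theta k_\theta$ is not identically zero at $\theta^*$, so Pinsker's inequality gives $\mathrm{KL}(k_{\theta^*},k_\theta)\ge|\theta-\theta^*|^2/C$ near $\theta^*$. This contradiction and (2) prove the first claim. The second follows from theorems 1 and 2, since $c^*\ge2/3$ always. ∎

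### Proof of corollary 2

We may assume that $t/M$ is below a small constant, since otherwise the bound is trivial. The proof of theorem 2(b) uses measures that may lie off the grid in only two places.

The first is the two-point measure $\nu'$ in lemma 3. Moving its atoms to the nearest grid points changes its coordinates by $O(1/(Mh))$. So lemmas 2–4 remain valid if $1/(M\ell)$ is added to $R_Q(s,\ell)$. For $\ell\ge\lambda$ this term is at most $Ct/M\le\eta/2$, and (22) leaves room for it.

The second is $\mu^\circ$. Moving its mass to the nearest grid points changes $\psi_Q(\mu^\circ)$ by at most $C/M\le\Delta_*$. So (21) still gives $\Delta_t\ge\Delta_*$. ∎
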